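\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{How many extremes can be trimmed? Minimax estimation of the tail index under heavy contamination of the largest observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
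We determine how accurately the index of a heavy-tailed distribution can be estimated when the $k_0$ largest of $n$ observations are corrupted. The tails we consider deviate from the Pareto form by an unknown superposition of powers $t^{-\lambda}$, $\lambda\ge\rho$. This nonparametric model covers the Burr, Fr\'echet and Student distributions. We give one formula for the minimax error, sharp up to constants for $k_0\le n^{1-\varepsilon}$ and up to logarithms for $k_0$ as large as a fixed fraction of $n$. Trimming is free up to $k_0\approx n^{1-2/(\pi(2\rho+1))}$ and no further. This exceeds, by a power of $n$, the number of observations that the optimally tuned Hill estimator uses. Even when a fixed fraction of the sample is corrupted, the tail index and the extreme quantiles can be estimated consistently, and the optimal error for the index is $\exp\{-(c+o(1))\sqrt{\log n}\}$ with an explicit $c$. An explicit reweighting of the trimmed Hill estimator attains these rates. A sequential procedure adapts to unknown $k_0$ and gives a lower confidence bound for the number of outliers. For an arbitrary closed set of exponents $\lambda$, we show that the cost of trimming is given by an obstacle problem for subharmonic functions.
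\end{abstract}

\section{Introduction}

Since the work of Hill \cite{hill}, the tail index of a heavy-tailed distribution has been estimated from the largest observations in the sample. These are also the observations most likely to be capped, misreported or produced by some other mechanism. This paper asks how many of them one can do without.

Let $X_1,\dots,X_n$ be independent positive random variables with distribution $F$ and order statistics $X_{(n,n)}\ge\dots\ge X_{(1,n)}$. The distribution has \emph{tail index} $\xi>0$ if its tail quantile function satisfies
\begin{equation}\label{e:Q}
Q(t):=F^{-1}(1-1/t)=t^{\xi}L(t),\qquad t>1,
\end{equation}
with $L$ slowly varying. Suppose that the top $k_0$ order statistics have been replaced by arbitrary values no smaller than $X_{(n-k_0,n)}$. For this situation Bhattacharya, Kallitsis and Stoev \cite{bks}, building on Brazauskas and Serfling \cite{bs}, studied the statistics
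\begin{equation}\label{e:linear}
\sum_{i=k_0+1}^{k}c(i)\log\Big(\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\Big),\qquad 0\le k_0<k<n.
\end{equation}
Their \emph{trimmed Hill estimator} uses the weights $c(i)$ that are optimal for Pareto data. In the Hall class, where $L(t)$ is proportional to $1+O(t^{-\rho})$, they proved that it keeps the optimal rate $n^{-\rho/(2\rho+1)}$ of Hall and Welsh \cite{hw} as long as $k_0=o(n^{2\rho/(2\rho+1)})$. The optimal rate under heavier contamination is listed as an open problem in \cite[Section 7]{bks17}. In that range the trimmed Hill estimator can have a bias of order $(k_0/n)^\rho$, and it is inconsistent if a fixed fraction of the sample is corrupted.

In the full Hall class this exponent cannot be improved (see Corollary \ref{c:general}), because a tail in that class may change its slope just where the trusted data end. The standard examples of the Hall class do not behave in this way. For the Burr, Fr\'echet and Student distributions, and for mixtures of Pareto laws with an isolated heaviest component, the deviation from the Pareto form is a convergent superposition of powers:
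\begin{equation}\label{e:mixture}
\log L(t)=\text{const}+\int_{[\rho,\infty)}(t/t_0)^{-\lambda}\,\mu(d\lambda),\qquad t>t_0 .
\end{equation}
Here $\mu$ is a finite signed measure. We treat it as unknown, so that neither the number of terms nor their exponents are specified.

\medskip
\emph{In this paper}, we find the minimax error under Relation \eqref{e:mixture} as a function of $k_0$ (Theorem \ref{t:main}). There are three regimes.
\begin{enumerate}
\item The corruption of $k_0$ extremes leaves the order of the minimax error unchanged if and only if
\[
k_0\le n^{1-\tau_*}e^{O(\sqrt{\log n})},\qquad \tau_*:=\frac{2}{\pi(2\rho+1)}.
\]
Since $1-\tau_*>2\rho/(2\rho+1)$, one can discard every observation used by the optimally tuned Hill estimator and still be more accurate than it by a power of $n$.
\item For $k_0\asymp n^{1-\tau}$ with $0<\tau<\tau_*$, the error has exact order $n^{-\gamma(\tau)}$, where $\gamma$ is an elementary function. As $\tau\to0$, $\gamma(\tau)\sim2\sqrt{\rho\tau/\pi}$, against $\rho\tau$ for the trimmed Hill estimator.
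\item If a fixed fraction $\beta<1/t_0$ of the sample is corrupted, the error is
\[
\exp\Big\{-2\sqrt{\tfrac{\rho}{\pi}\log\tfrac1{\beta t_0}\,\log n}+O(\log\log n)\Big\}.
\]
A positive upper breakdown point is therefore compatible with uniform consistency over an infinite-dimensional class of tails.
\end{enumerate}
One explicit family of weights in Relation \eqref{e:linear} attains all these rates. Table \ref{tab} gives numerical values. We also choose the trimming from the data (Theorem \ref{t:adapt}) and reconstruct the extreme quantiles from the trimmed sample (Proposition \ref{p:quantile}). Finally, Theorem \ref{t:general} gives the minimax exponent, for every polynomial level of contamination, when $[\rho,\infty)$ is replaced by any closed set of real or complex exponents with real parts at least $\rho$.

\begin{table}[H]
\centering
\begin{tabular}{|c|cc|cc|cc|}
\hline
&\multicolumn{2}{c|}{$\gamma$ for $k_0=0$}&\multicolumn{2}{c|}{largest free $\log k_0/\log n$}&\multicolumn{2}{c|}{$\gamma$ for $k_0=n^{0.9}$}\\
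$\rho$&Hall class&\eqref{e:mixture}&Hall class&\eqref{e:mixture}&Hall class&\eqref{e:mixture}\\\hline
0.1&0.083&0.186&0.167&0.469&0.010&0.108\\
0.5&0.250&0.333&0.500&0.682&0.050&0.235\\
1&0.333&0.392&0.667&0.788&0.100&0.321\\
2&0.400&0.436&0.800&0.873&0.200&0.419\\\hline
\end{tabular}
\caption{Exponents $\gamma$ of the minimax error $n^{-\gamma}$, and the amount of trimming that costs nothing.}
\label{tab}
\end{table}

Several lines of earlier work are related to ours. Weighted versions of the Hill estimator go back to Cs\"org\H{o}, Deheuvels and Mason \cite{cdm}. Bias reduction methods such as \cite{bdgm,fh} remove the leading term of Relation \eqref{e:mixture}. Zhou \cite{zhou} recently computed the cost in variance of removing any fixed number of terms, and showed that it is unbounded in that number. These works concern uncontaminated data. Zou, Davis and Samorodnitsky \cite{zds} treat missing extremes whose number is of the order of the intermediate sequence $k$.

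The duality between linear estimators and two-point lower bounds, which organizes our proofs, is that of Donoho and Liu \cite{dl}. Drees \cite{drees} applied this theory to the tail index, and Polyanskiy and Wu \cite{pw} combined it with complex analysis in other problems. The closest analytic result is due to Brown and Grabovsky \cite{bg}. They determined how well an exponential can be approximated in $L^2(0,\infty)$ by mixtures of exponentials with rates in an interval. Our exponent for $k_0=0$ corresponds to their arcsine law under inversion of the rates, and we claim no novelty for that value. Our subject is the dependence on $k_0$. Trimming replaces $(0,\infty)$ by a window whose length grows at most logarithmically with the precision, and this creates a free boundary and the transition at $\tau_*$.

\medskip
\emph{The remaining sections are arranged as follows.} Section \ref{s:mixture} treats the model \eqref{e:mixture}. It contains the estimator, its optimality and the automatic choice of the trimming. Section \ref{s:general} treats general sets of exponents. The longer proofs are collected in Section \ref{s:appendix}.

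\section{Optimal and Adaptive Trimming: The Power Mixture Regime}\label{s:mixture}

Fix $\rho,B,\bar\xi>0$ and $t_0\ge1$. We state the model in the generality needed for Section \ref{s:general}.

\begin{definition}\label{d:class}
Let $\Lambda$ be a nonempty closed subset of $\{\lambda\in\mathbb C:\Re\lambda\ge\rho\}$, symmetric about the real axis. The class $\M(\Lambda)$ consists of the distributions on $(0,\infty)$ for which
\begin{equation}\label{e:class}
q(s):=\log Q(t_0e^s)=b+\xi s+m(s),\qquad m(s)=\Re\int_\Lambda e^{-\lambda s}\mu(d\lambda),\qquad s>0,
\end{equation}
for some $b\in\mathbb R$, some $\xi\in(0,\bar\xi]$ and some complex measure $\mu$ of total variation $\|\mu\|\le B$.
\end{definition}

Nothing is assumed about $Q(t)$ for $t\le t_0$. The minimax error with $k_0$ trimmed observations is
\begin{equation}\label{e:risk}
R_n(k_0;\Lambda):=\inf_{\widehat\xi}\ \sup_{F\in\M(\Lambda)}\big(\EE_F(\widehat\xi-\xi)^2\big)^{1/2},
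\end{equation}
where the infimum is over all measurable functions of $X_{(1,n)},\dots,X_{(n-k_0,n)}$. In the terminology of \cite{bks}, these are the estimators with strict upper breakdown point $k_0/n$. The same quantity is the minimax error of \emph{all} estimators under the worst contamination of the top $k_0$ order statistics. Indeed, the contamination leaves the other order statistics unchanged, and it may set the top $k_0$ equal to $X_{(n-k_0,n)}$.

In this section $\Lambda=[\rho,\infty)$, and we write $\M$ and $R_n(k_0)$. The Burr quantile function $(t^\rho-1)^{\xi/\rho}$ and, with $\rho=1$, the Fr\'echet quantile function $(-\log(1-1/t))^{-\xi}$ satisfy Relation \eqref{e:class} for every $t_0>1$ and a suitable $B$. This is seen by expanding $\log L$ in powers of $t^{-\rho}$. The next result covers the Student distributions and mixtures of Pareto laws.

\begin{proposition}\label{p:examples}
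Suppose that $0<\xi\le\bar\xi$ and that, for all large $x$,
\[
1-F(x)=C_0\,x^{-1/\xi}\Big(1+\int_{[\rho,\infty)}x^{-\lambda/\xi}\,\eta(d\lambda)\Big),
\]
where $C_0>0$, $\eta$ is a signed Radon measure and the integral converges absolutely. Then $F\in\M$ for all sufficiently large $t_0$.
\end{proposition}
\noindent See Section \ref{s:proofs2} for the proof.

\subsection{The Reweighted Trimmed Hill Estimator}

Put
\begin{equation}\label{e:notation}
a=\rho+\frac12,\qquad \nu=\frac{\log n}{\pi},\qquad \theta_*=\arccos\frac1{2a},\qquad T_*=\frac\nu a=\tau_*\log n .
\end{equation}
The empirical version of $q$ is
\[
\widehat q(s)=\log X_{(n-i(s)+1,n)},\qquad i(s)=\lceil ne^{-s}/t_0\rceil,\qquad 0\le s\le\log(n/t_0).
\]
Its graph is a Pareto quantile plot. The top $k_0$ order statistics do not affect $\widehat q(s)$ for $s\le T$, where
\begin{equation}\label{e:T}
T=\log\frac{n}{t_0(k_0+1)} .
\end{equation}
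We call $T$ the \emph{depth} of the trimmed sample. For any $T>0$ let
\[
h=h(T)=\min\{1,\sqrt{T/T_*}\},\qquad S=\min\{T,T_*\}-2h ,
\]
and, for $x>0$,
\[
s_x=\frac S{\cosh x},\qquad K(x)=x\,e^{-x^2-s_x/2}\,\sin(\nu x-aS\tanh x).
\]
The estimator $\widehat\xi(T)$ is the projection onto $[0,\bar\xi]$ of
\begin{equation}\label{e:estimator}
\int_0^\infty K(x)\,\frac{\widehat q(s_x+2h)-\widehat q(s_x+h)}{h}\,dx\ \Big/\ \int_0^\infty K(x)\,dx .
\end{equation}
If $T$ is bounded away from zero and $n$ is large, then $S>0$ and the denominator is positive (Lemma \ref{l:kernel}). The statistic \eqref{e:estimator} is a signed average of slopes of the Pareto quantile plot. It has the form \eqref{e:linear} with $k=\lceil n/t_0\rceil-1$, and it does not depend on $B$.

\subsection{Minimax Rate Optimality}

The rate is described by the function
\begin{equation}\label{e:Phi}
\Phi(T)=\min_{0<\theta\le\theta_*}\{\nu\theta+T\psi(\theta)\},\qquad \psi(\theta)=\frac{a\cos\theta-1/2}{\sin\theta}.
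\end{equation}
Fix $0<\beta_0<1/t_0$ and put $T_0=\log(1/(\beta_0t_0))>0$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ are positive and depend only on $\rho,B,\bar\xi,t_0,\beta_0$. They can be taken uniform for $\rho$ in a compact subset of $(0,\infty)$.

\begin{theorem}[minimax error]\label{t:main}
For all sufficiently large $n$ the following hold.
\begin{enumerate}
\item[(i)] For every real $T\ge T_0$,
\begin{equation}\label{e:upper}
\sup_{F\in\M}\big(\EE_F(\widehat\xi(T)-\xi)^2\big)^{1/2}\le C\,h(T)^{-4}e^{-\Phi(T)} .
\end{equation}
\item[(ii)] For every integer $k_0\ge0$ with $k_0+1\le\beta_0n$, and $T$ as in Relation \eqref{e:T},
\begin{equation}\label{e:main}
c\,h(T)\,e^{-\Phi(T)}\le R_n(k_0)\le C\,h(T)^{-4}e^{-\Phi(T)} .
\end{equation}
\end{enumerate}
\end{theorem}
\noindent The proof is deferred to Section \ref{s:proofs2}. We always have $h(T)\ge c/\sqrt{\log n}$, and $h(T)$ is bounded away from zero if $k_0\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

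\begin{corollary}[the three regimes]\label{c:regimes}
Let $k_0=k_0(n)$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] $R_n(0)\asymp n^{-\theta_*/\pi}$, and $R_n(k_0)/R_n(0)$ is bounded if and only if $k_0\le n^{1-\tau_*}e^{A\sqrt{\log n}}$ for some constant $A$.
\item[(ii)] If $k_0=\lfloor n^{1-\tau}\rfloor$ with $0<\tau<\tau_*$, then $R_n(k_0)\asymp n^{-\gamma(\tau)}$, with constants that depend on $\tau$. Here
\[
\gamma(\tau)=\frac{\theta+(1-\tau/\tau_*)\tan\theta}{\pi},\qquad \cos\theta=\frac{\pi\tau}4+\sqrt{\Big(\frac{\pi\tau}4\Big)^2+1-\frac\tau{\tau_*}},\quad 0<\theta<\frac\pi2 .
\]
\item[(iii)] If $k_0=\lfloor\beta n\rfloor$ with $0<\beta<1/t_0$ fixed, then
\[
\log R_n(k_0)=-2\sqrt{\frac\rho\pi\,\log\frac1{\beta t_0}\,\log n}+O(\log\log n).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use the properties of $\Phi$ in Lemma \ref{l:Phi}. For $k_0=0$ we have $T\ge T_*$, so $h=1$ and $\Phi(T)=\nu\theta_*$. If $T\ge T_*/2$, then $R_n(k_0)/R_n(0)\asymp e^{\Phi(T_*)-\Phi(T)}$, and the exponent is of order $(T_*-T)_+^2/\nu$. It is bounded exactly when $(T_*-T)_+/\sqrt{\log n}$ is bounded. Since $R_n$ is nondecreasing in $k_0$, this proves (i).

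In (ii), $T=\tau\log n+O(1)$, so $\Phi(T)=\Phi(\tau\log n)+O(1)$. Relation \eqref{e:saddle} is a quadratic equation for $\cos\theta_S$, and together with Relation \eqref{e:value} it gives the formula for $\gamma$. In (iii), choose $\beta_0>\beta$ and use $\Phi(T)=2\sqrt{\rho\nu T}+O(T)$.
\end{proof}

\begin{remark}
The restriction $\beta<1/t_0$ is needed. If $k_0/n\to\beta>1/t_0$, then Lemma \ref{l:lower} with $T'=0$, $\Delta=1$ and $\mu=0$ shows that $R_n(k_0)$ does not tend to zero.
\end{remark}

\begin{remark}
The lower bound remains true if $\mu$ is required to have finite support of unrestricted size. To see this, replace the measure in Lemma \ref{l:perturb} by finitely supported measures of no larger norm whose Laplace transforms converge pointwise, and use dominated convergence. Thus no bias correction, of whatever order, does better uniformly over finite expansions in $\M$.
\end{remark}

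\begin{remark}
The gain over the Hall class comes from extrapolation. The weights in Relation \eqref{e:estimator} oscillate, so they amplify any departure from Relation \eqref{e:class} in the retained part of the sample. Our results are asymptotic, and we make no claim about performance in small samples.
\end{remark}

\subsection{Automated Trimming and Detection of Outliers}

Now let $k_0$ be unknown, subject only to $k_0+1\le\beta_0n$. As in \cite{bks}, we begin with heavy trimming and move towards the extremes until a test rejects. Our test compares estimates rather than single spacings. It is the intersection rule of Goldenshluger and Nemirovski \cite{gn}, a form of Lepski's method \cite{lepski}.

Starting from $T_0$, put $T_{j+1}=\min\{T_j+h(T_j),T_*\}$, and let $J$ be the first index with $T_J=T_*$. Define, from the observed and possibly contaminated data,
\[
I_j=\big[\widehat\xi(T_j)-r_j,\ \widehat\xi(T_j)+r_j\big],\qquad r_j=(\log n)\,h(T_j)^{-4}e^{-\Phi(T_j)} .
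\]

\begin{algorithm}[H]
\caption{Sequential choice of the depth}\label{a:adapt}
\begin{algorithmic}[1]
\STATE Let $\widehat\jmath$ be the largest $j\le J$ such that $I_0\cap\dots\cap I_j\ne\emptyset$.
\STATE Let $\widetilde\xi$ be the point of $I_0\cap\dots\cap I_{\widehat\jmath}$ nearest to $\widehat\xi(T_{\widehat\jmath})$.
\STATE If $\widehat\jmath=J$, set $\widehat k_0=0$. Otherwise set $\widehat k_0=\lfloor ne^{-T_{\widehat\jmath+1}}/t_0\rfloor$.
\STATE Return $\widetilde\xi$ and $\widehat k_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[adaptive robustness]\label{t:adapt}
For every $F\in\M$ and large $n$ there is an event of probability at least $1-C/\log n$, determined by the clean sample, on which the following holds. For every $k_0$ with $k_0+1\le\beta_0n$ and every contamination of the top $k_0$ order statistics,
\[
\widehat k_0\le k_0\qquad\text{and}\qquad|\widetilde\xi-\xi|\le C(\log n)\,h(T)^{-4}e^{-\Phi(T)},
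\]
with $T$ as in Relation \eqref{e:T}. If $T\ge T_*$, then also $|\widetilde\xi-\xi|\le|\widehat\xi(T_*)-\xi|$, so that adaptation costs nothing.
\end{theorem}

\begin{proof}
For large $n$ we have $h(T_j)\le T_j$. Hence every step but the last increases $\sqrt{T_j}$ by at least $c/\sqrt{T_*}$, and $J\le C\log n$. By Relation \eqref{e:upper} and Chebyshev's inequality, with probability at least $1-C(J+1)/\log^2n$ all the intervals computed from the clean sample contain $\xi$. Consider this event.

Let $j\le J$ be the largest index with $T_j\le T$. The contamination does not affect $I_0,\dots,I_j$, so $\widehat\jmath\ge j$. Therefore $\widetilde\xi\in I_j$ and $|\widetilde\xi-\xi|\le2r_j$. Since $\min\{T,T_*\}\le T_j+h(T_j)\le2T_j$, we have $h(T)\le\sqrt2\,h(T_j)$, and Lemma \ref{l:Phi} gives $\Phi(T)\le\Phi(T_j)+C$. This proves the error bound. If $\widehat\jmath<J$, then $T_{\widehat\jmath+1}>T$, which means $ne^{-T_{\widehat\jmath+1}}/t_0<k_0+1$. Hence $\widehat k_0\le k_0$. If $T\ge T_*$, then $\widehat\jmath=J$, and $\widetilde\xi$ is the projection of $\widehat\xi(T_*)$ onto an interval that contains $\xi$.
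\end{proof}

\begin{remark}[\bf Unknown $\rho$]
Suppose instead that $k_0$ is given and $\rho$ is only known to lie in a compact subinterval of $(0,\infty)$. Run the first two steps of Algorithm \ref{a:adapt} with $T$ fixed, along an increasing grid of values of $\rho$ with mesh $1/\log n$. The intervals at grid points below the true $\rho$ are valid. By Relation \eqref{e:Phi}, one step of the grid increases $\Phi(T)$ by at most $T\cot\theta_T/\log n\le C$, where $\theta_T$ is the minimizer. The same proof then gives the same error bound. We do not claim adaptation to $k_0$ and $\rho$ simultaneously.
\end{remark}

The trimmed sample also determines how large the extremes should have been. Put
\[
\widehat b=\int_0^\infty K(x)\big\{\widehat q(s_x+h)-(s_x+h)\widehat\xi(T)\big\}dx\Big/\int_0^\infty K(x)\,dx,\qquad \widehat Q(t)=e^{\widehat b}\,(t/t_0)^{\widehat\xi(T)} .
\]

\begin{proposition}\label{p:quantile}
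For every $A>0$, uniformly in $F\in\M$ and $T\ge T_0$,
\[
\sup_{\log n\le t\le n^A}\big|\widehat Q(t)/Q(t)-1\big|\stackrel{\PP}{\longrightarrow}0 .
\]
\end{proposition}
\noindent The proof is in Section \ref{s:proofs2}. In particular, for fixed $F\in\M$ and $x>0$, the clean sample maximum exceeds $\widehat Q(n/x)$ with probability tending to $1-e^{-x}$. With $T=T_0$, this threshold does not depend on the largest $\beta_0n-1$ observations. Outliers can thus be flagged with the threshold one would use if $F$ were known, up to a factor $1+o_\PP(1)$, and they cannot mask one another.

\section{General Sets of Exponents}\label{s:general}

We return to an arbitrary set $\Lambda$ as in Definition \ref{d:class}. Complex exponents describe oscillations of $L$ that are periodic in $\log t$. For $\tau\in(0,1]$, call a subharmonic function $u$ on $\mathbb C$ \emph{admissible} if
\begin{equation}\label{e:obstacle}
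u\le0\ \text{ on }\Lambda\qquad\text{and}\qquad u(\lambda)\le\tfrac12+\tau\big(-\Re\lambda-\tfrac12\big)_+\ \text{ on }\mathbb C .
\end{equation}
Define
\[
\gamma(\Lambda,\tau)=\sup\{u(0):u\text{ is admissible}\}\in[0,1/2].
\]

\begin{theorem}[minimax exponent]\label{t:general}
If $\log(k_0+1)/\log n\to1-\tau$ with $\tau\in(0,1]$, then
\[
R_n(k_0;\Lambda)=n^{-\gamma(\Lambda,\tau)+o(1)} .
\]
The exponent is attained by statistics of the form \eqref{e:linear}, projected onto $[0,\bar\xi]$.
\end{theorem}
\noindent The proof is deferred to Section \ref{s:proofs3}. In it, $u$ plays the role of the logarithm to base $n$ of the modulus of the Laplace transform of the weights. The first condition in Relation \eqref{e:obstacle} controls the bias. In the second, the height $1/2$ controls the variance, and the slope $\tau$ keeps the weights away from the corrupted observations.

\begin{corollary}\label{c:general}
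Let $\tau\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\Lambda=\{\Re\lambda\ge\rho\}$, then $\gamma(\Lambda,\tau)=\min\{\rho\tau,\rho/(2\rho+1)\}$.
\item[(ii)] If $\Lambda$ is countable, then $\gamma(\Lambda,\tau)=1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The function $\min\{\tau,1/(2\rho+1)\}\,(\rho-\Re\lambda)_+$ is admissible. Conversely, let $u$ be admissible. A subharmonic function that is bounded above on a strip or a half-plane obeys the maximum principle there \cite{ransford}. Apply this to $u-(\rho-\Re\lambda)/(2\rho+1)$ on $-1/2\le\Re\lambda\le\rho$, and to $u-\tau(\rho-\Re\lambda)$ on $\Re\lambda\le\rho$. Both functions are nonpositive on the boundary, and hence at $0$.

(ii) Write $\Lambda=\{\lambda_1,\lambda_2,\dots\}$, with repetitions if $\Lambda$ is finite. For $0<\varepsilon\le\tau$ put
\[
u(\lambda)=\frac12+\varepsilon\sum_{j\ge1}2^{-j}\log\frac{|e^{-\lambda}-e^{-\lambda_j}|}{3}.
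\]
Each logarithm is subharmonic and at most $(-\Re\lambda-1/2)_+$. Hence $u$ is subharmonic and satisfies the second condition in Relation \eqref{e:obstacle}. Moreover $u=-\infty$ on $\Lambda$, and $u(0)\ge\frac12+\varepsilon\log((1-e^{-\rho})/3)$. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Every member of $\M(\Lambda)$ satisfies $|m(s)|\le Be^{-\rho s}$, which is the Hall condition apart from a scale factor. Part (i) therefore shows that the exponent $\rho\tau$ of the trimmed Hill estimator is optimal in the Hall class under heavy contamination. At the other end, part (ii) shows that for a known set such as $\{\rho,2\rho,\dots\}$, the error is $n^{-1/2+o(1)}$ after any $n^{1-\tau}$ extremes have been lost. Theorem \ref{t:main} solves the obstacle problem in the intermediate case of unknown real exponents.
\end{remark}

\section{Appendix}\label{s:appendix}

Throughout, $n$ is sufficiently large.

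\subsection{Auxiliary Lemmas}

\begin{lemma}\label{l:Phi}
For $S>0$, the minimum defining $\Phi(S)$ is attained at a unique point $\theta_S$. If $S\ge T_*$, then $\theta_S=\theta_*$ and $\Phi(S)=\nu\theta_*$. If $S\le T_*$, then $\theta_S$ is a stationary point of $\nu\theta+S\psi(\theta)$, and
\begin{gather}
\nu\sin^2\theta_S=S\big(a-\tfrac12\cos\theta_S\big),\qquad \theta_S\asymp h(S),\label{e:saddle}\\
\Phi(S)=\nu\theta_S+(\nu-aS)\tan\theta_S=2\sqrt{\rho\nu S}+O(S).\label{e:value}
\end{gather}
Furthermore, $\Phi(T_*)-\Phi(S)\asymp(T_*-S)^2/\nu$ for $T_*/2\le S\le T_*$, and
\begin{equation}\label{e:lip}
0\le\Phi(S')-\Phi(S)\le C(S'-S)/h(S),\qquad S'\ge S>0 .
\end{equation}
\end{lemma}

\begin{proof}
With $v=\cos\theta\in[1/(2a),1)$ we have $-\psi'(\theta)=(a-v/2)/(1-v^2)$. The derivative of this ratio in $v$ has the sign of $2av-(1+v^2)/2$, which is positive. So $\psi''>0$ on $(0,\theta_*]$. Also $\psi(\theta_*)=0$, $\psi'(\theta_*)=-a$ and $\psi'(0+)=-\infty$. This gives the location of the minimum and the equation in \eqref{e:saddle}. Since $\rho\le a-v/2\le a$, we get $\theta_S\asymp\sqrt{S/\nu}\asymp h(S)$.

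The equation in \eqref{e:saddle} can be written as $S(a\cos\theta_S-1/2)\cos\theta_S=(\nu-aS)\sin^2\theta_S$, which gives the first equality in \eqref{e:value}. The second follows from $\psi(\theta)=\rho/\theta+O(1)$, because the minimizer $\sqrt{\rho S/\nu}$ of $\nu\theta+S\rho/\theta$ satisfies $\rho S/\nu\le\rho/a=1-\cos\theta_*\le\theta_*^2$.

Next, $\Phi(S')\le\Phi(S)+(S'-S)\psi(\theta_S)$ and $0\le\psi(\theta_S)\le C/h(S)$. As $\psi\ge0$, $\Phi$ is nondecreasing, and Relation \eqref{e:lip} follows. Finally, for $T_*/2\le S\le T_*$,
\[
\Phi'(S)=\psi(\theta_S)\asymp\theta_*-\theta_S\asymp\psi'(\theta_*)-\psi'(\theta_S)=\frac\nu S-a\asymp\frac{T_*-S}{\nu}.
\]
Integration gives the remaining claim.
\end{proof}

Write $X_i=Q(e^{E_i})$ with $E_1,\dots,E_n$ independent standard exponential variables. For $0\le s\le\log(n/t_0)$ put
\[
W(s)=E_{(n-i(s)+1,n)}-\log t_0-s,\qquad\text{so that}\qquad \widehat q(s)=q(s+W(s)).
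\]
By R\'enyi's representation, $E_{(n-i+1,n)}=\sum_{j=i}^nE_j^*/j$ with independent standard exponential $E_j^*$. Thus $W=M+d$, where $M(s)=\sum_{j=i(s)}^n(E^*_j-1)/j$ has independent centered increments and $d$ is deterministic. Comparing sums with integrals gives
\begin{equation}\label{e:cov}
|d(s)|\le t_0e^s/n,\qquad 0\le\EE\,M(s)M(s')\le2t_0e^{\min(s,s')}/n .
\end{equation}
The inequalities of Doob and of Marcinkiewicz and Zygmund then yield, for every $p\ge2$,
\begin{equation}\label{e:W}
\Big\|\sup_{u\le s}|W(u)|\Big\|_p\le C_p\,e^{s/2}n^{-1/2}.
\end{equation}

The next two lemmas reduce the upper and lower bounds to deterministic problems.

\begin{lemma}\label{l:upper}
Fix $\tau'<1$. Let $0<S\le\tau'\log n$ and $1/\log n\le h\le1$. Let $\kappa$ be a bounded real function on $[0,S]$ whose Laplace transform $G(z)=\int_0^Se^{-zs}\kappa(s)\,ds$ satisfies $G(1/2)>0$. Let $\widehat\xi$ be the projection onto $[0,\bar\xi]$ of
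\begin{equation}\label{e:kernel-est}
\frac1{hG(1/2)}\int_0^S\kappa(s)e^{-s/2}\big\{\widehat q(s+2h)-\widehat q(s+h)\big\}\,ds .
\end{equation}
Then for every $F\in\M(\Lambda)$, with $C$ depending also on $\tau'$,
\[
\|\widehat\xi-\xi\|_2\le\frac C{hG(1/2)}\Big(\sup_{\lambda\in\Lambda}|G(\lambda+\tfrac12)|+\frac{V\|\kappa\|_\infty}{\sqrt n}\Big)+\frac C{\sqrt n}.
\]
Here $V=1+S$ in general, and one may take $V=\sqrt S+1/h$ if $\Lambda\subset\mathbb R$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $|W(u)|\le h/2$ for all $u\le S+2h$. Relation \eqref{e:W} with large $p$ gives $\PP(\Omega^c)\le C/n$. So $\Omega^c$ contributes at most $C/\sqrt n$.

By Relation \eqref{e:class}, the statistic \eqref{e:kernel-est} equals
\[
\xi+\frac1{hG(1/2)}\Big(\Re\int_\Lambda(e^{-2h\lambda}-e^{-h\lambda})\,G(\lambda+\tfrac12)\,\mu(d\lambda)+Z_2-Z_1\Big),
\]
where $Z_l=\int_0^S\kappa(s)e^{-s/2}(\widehat q-q)(s+lh)\,ds$. The integral over $\Lambda$ is at most $2B\sup_\Lambda|G(\lambda+\frac12)|$ in modulus. It remains to show that
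\begin{equation}\label{e:Z}
\|Z_l\mathbf 1_\Omega\|_2\le CV\|\kappa\|_\infty n^{-1/2},\qquad l=1,2 .
\end{equation}

\emph{General $\Lambda$.} For an integer $0\le j\le S$, let $[\alpha,\alpha']$ be the interval $[j,\min(j+1,S)]$ shifted by $lh$, and let $w_j=\sup_{u\le\alpha'}|W(u)|$. The function $q$ is nondecreasing. Hence on $\Omega$,
\[
\int_\alpha^{\alpha'}|\widehat q-q|\le\int_\alpha^{\alpha'}\{q(u+w_j)-q(u-w_j)\}\,du\le2w_j\{q(\alpha'+w_j)-q(\alpha-w_j)\}\le4(\bar\xi+B)w_j .
\]
Multiply by $e^{-j/2}\|\kappa\|_\infty$, sum over $j$ and use Relation \eqref{e:W}. This gives \eqref{e:Z} with $V=1+S$.

\emph{Real $\Lambda$.} Now $|m'(u)|\le B\sup_{\lambda\ge\rho}\lambda e^{-\lambda u}\le Bu^{-1}e^{-\rho u/2}$. On $\Omega$ and for $h\le u\le S+2h$ we have $u+W(u)\ge u/2$, so
\[
|\widehat q(u)-q(u)-\xi W(u)|\le2Bh^{-1}e^{-\rho u/4}|W(u)| .
\]
By Relation \eqref{e:W}, this remainder contributes at most $Ch^{-1}\|\kappa\|_\infty n^{-1/2}$ to the left side of \eqref{e:Z}. By Relation \eqref{e:cov}, the contribution of $\xi M$ has mean zero and variance at most
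\[
C\|\kappa\|_\infty^2n^{-1}\int_0^S\!\!\int_0^Se^{-|s-s'|/2}\,ds\,ds'\le CS\|\kappa\|_\infty^2n^{-1},
\]
and that of $\xi d$ is at most $C\|\kappa\|_\infty e^{S/2}/n\le C\|\kappa\|_\infty n^{-1/2}$.
\end{proof}

\begin{lemma}\label{l:lower}
Let $T'\in[0,\infty]$ satisfy $\PP(E_{(n-k_0,n)}>\log t_0+T')\le1/4$. Suppose that $0<\Delta\le1$, that $\mu$ is a complex measure on $\Lambda$ with $\|\mu\|\le1$, and that
\begin{equation}\label{e:delta}
\delta(s):=\Delta-\Re\int_\Lambda e^{-\lambda s}\mu(d\lambda)\qquad\text{satisfies}\qquad\int_0^{T'}\delta(s)^2e^{-s}\,ds\le\frac1n .
\end{equation}
Then $R_n(k_0;\Lambda)\ge c\Delta$.
\end{lemma}

\begin{proof}
Let $\xi_0=\bar\xi/2$ and $\varepsilon=\min\{1/4,B\rho/\xi_0\}$. For $y\ge0$ put
\[
g_0(y)=0,\qquad g_1(y)=\varepsilon\,\delta(y-\log t_0)\mathbf 1\{y\ge\log t_0\},\qquad g_2(y)=g_1(y)\mathbf 1\{y\le\log t_0+T'\}.
\]
Then $|g_j|\le1/2$. Let $F_j$ be the distribution with $\log Q_j(e^y)=\xi_0(y+\int_0^yg_j)$. The Pareto law $F_0$ belongs to $\M(\Lambda)$. So does $F_1$, with tail index $\xi_0(1+\varepsilon\Delta)$ and measure $\xi_0\varepsilon\lambda^{-1}\mu(d\lambda)$.

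At the point $Q_2(e^y)$, the logarithm of $dF_2/dF_0$ equals $\int_0^yg_2-\log(1+g_2(y))$. For a standard exponential $E$ we have $\EE\int_0^Eg_2=\EE g_2(E)$. Therefore the Kullback--Leibler divergence is
\[
\EE\{g_2(E)-\log(1+g_2(E))\}\le\EE g_2(E)^2\le\varepsilon^2/n .
\]
By Pinsker's inequality, the samples of size $n$ from $F_0$ and $F_2$ are within total variation distance $1/4$. If the samples from $F_1$ and $F_2$ are built from the same $E_i$, their lowest $n-k_0$ order statistics coincide with probability at least $3/4$. Hence the trimmed samples from $F_0$ and $F_1$ are within total variation distance $1/2$. Under one of these two laws, any estimator based on the trimmed sample errs by at least $\xi_0\varepsilon\Delta/2$ with probability at least $1/4$.
\end{proof}

\subsection{Proofs for Section \ref{s:mixture}}\label{s:proofs2}

\subsubsection{The Optimal Weights}

For $S>0$ define $\kappa$ on $(0,S)$ by
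\begin{equation}\label{e:kappa}
\kappa\Big(\frac S{\cosh x}\Big)=\frac{2xe^{-x^2}\cosh^2x}{S\sinh x}\,\sin(\nu x-aS\tanh x),\qquad x>0 .
\end{equation}
Then $\|\kappa\|_\infty\le C/S$. The substitution $s=S/\cosh x$ turns \eqref{e:kernel-est} into \eqref{e:estimator}, and it gives
\begin{equation}\label{e:G}
G(z)=2\int_0^\infty xe^{-x^2}\sin(\nu x-aS\tanh x)\,e^{-zS/\cosh x}\,dx .
\end{equation}

\begin{lemma}\label{l:kernel}
Uniformly for $T_0/2\le S\le T_*$,
\[
\sup_{z\ge a}|G(z)|\le\frac C{\sqrt{n\nu}},\qquad G(\tfrac12)\asymp\sqrt{\frac{h(S)}{n\nu}}\;e^{\Phi(S)},\qquad|G'(\tfrac12)|\le C\nu\,G(\tfrac12).
\]
\end{lemma}

\begin{proof}
Put
\[
f_z(\theta)=\nu\theta+S\,\frac{a\cos\theta-z}{\sin\theta},\qquad w(\theta)=\Big(\frac\pi2-\theta\Big)e^{(\pi/2-\theta)^2}.
\]
For $\theta=\pi/2+ix$ we have $\sin\theta=\cosh x$, $\cos\theta=-i\sinh x$ and $w(\theta)=-ixe^{-x^2}$. Since $e^{\nu\pi/2}=\sqrt n$, Relation \eqref{e:G} becomes
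\begin{equation}\label{e:contour}
\sqrt n\,G(z)=\frac1i\int_{\Re\theta=\pi/2}e^{f_z(\theta)}w(\theta)\,d\theta .
\end{equation}
Vertical lines are oriented upwards. The function $w$ has Gaussian decay in vertical strips, and for real $z$
\begin{equation}\label{e:Ref}
\Re f_z(\sigma+ix)=\nu\sigma+S\sin\sigma\,\frac{a\cos\sigma-z\cosh x}{\sin^2\sigma+\sinh^2x}.
\end{equation}

\emph{Case $z\ge a$.} By Relation \eqref{e:Ref}, $\Re f_z\le\nu\sigma$ for $0<\sigma\le\pi/2$. We may therefore move the line in \eqref{e:contour} to $\Re\theta=\sigma$, and let $\sigma\downarrow0$ by dominated convergence. This gives
\[
\sqrt n\,G(z)=\int_{\mathbb R}e^{i\chi(x)}w(ix)\,dx,\qquad\chi(x)=\nu x-aS\tanh\frac x2+\frac{S(z-a)}{\sinh x}.
\]
For $x>0$ let $y(x)=S(z-a)\cosh x/\sinh^2x$. Then
\[
\chi'(x)=\nu-\frac{aS}{1+\cosh x}-y(x),\qquad\chi''(x)\ge-y'(x)=S(z-a)\frac{\cosh^2x+1}{\sinh^3x}\ge y(x)\ge0 .
\]
As $y$ is nonincreasing, $(0,\infty)$ splits into at most two intervals. On the one where $y\ge\nu/4$, we have $\chi''\ge\nu/4$. On the other, $\chi'$ is monotone and at least $\nu/4$, because $aS\le\nu$. In either case van der Corput's lemma \cite[Chapter VIII, \S1.2]{stein} bounds the integral over the interval by
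\[
C\nu^{-1/2}\Big(\sup_x|w(ix)|+\int_{\mathbb R}|w'(ix)|\,dx\Big).
\]
The same holds for $x<0$, since $\chi$ is odd. This proves the first claim.

\emph{Case $z=1/2$.} Write $f=f_{1/2}$, so that $f(\theta)=\nu\theta+S\psi(\theta)$. Move the line in \eqref{e:contour} to $\Re\theta=-\pi/2$. There $\Re f\le-\nu\pi/2+S/2<0$, since $S\le\nu/a<2\nu$. The only singularity crossed is $\theta=0$. Hence
\begin{equation}\label{e:loop}
\sqrt n\,G(\tfrac12)=\frac1i\oint e^{f}w\,d\theta+O(1),
\end{equation}
with a positively oriented loop around $0$. We take the loop
\[
\theta=2\arctan\zeta,\qquad\zeta=re^{i\varphi},\quad|\varphi|\le\pi,\qquad r=\tan(\theta_S/2).
\]
Here $r\le\tan(\theta_*/2)<1$, and by Relation \eqref{e:saddle} we have $r\asymp h(S)$ and $S\asymp\nu r^2$. On the loop,
\begin{equation}\label{e:fzeta}
f=2\nu\arctan\zeta+\frac S2\Big(\frac\rho\zeta-(\rho+1)\zeta\Big),\qquad\Re f=\nu\arctan(\tan\theta_S\cos\varphi)+S\psi(\theta_S)\cos\varphi .
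\end{equation}
Put $N=\nu r$, so that $N\ge c\sqrt\nu$. Write $f=\Phi(S)+Ng(\varphi)$ and $A(\varphi)=2e^{i\varphi}w(\theta)/(1+\zeta^2)$. Then
\[
\frac1i\oint e^fw\,d\theta=re^{\Phi(S)}\int_{-\pi}^\pi e^{Ng(\varphi)}A(\varphi)\,d\varphi .
\]

The functions $A$ and $A'$ are uniformly bounded, and $A(0)\ge\pi/2-\theta_*>0$. By the first formula in \eqref{e:fzeta} and $S\asymp\nu r^2$, the first three derivatives of $g$ are uniformly bounded. Since $\theta_S$ is a stationary point of $f$, we have $g(0)=g'(0)=0$. Since $g(-\varphi)=\overline{g(\varphi)}$, the number $g''(0)$ is real. The second formula in \eqref{e:fzeta}, the mean value theorem and $\psi(\theta_S)\ge0$ give
\[
\Phi(S)-\Re f\ge\nu\sin\theta_S\cos\theta_S\,(1-\cos\varphi).
\]
Thus $\Re g(\varphi)\le-c\varphi^2$ on $[-\pi,\pi]$, and in particular $g''(0)\le-2c$. It follows that
\[
\big|e^{Ng(\varphi)}A(\varphi)-e^{Ng''(0)\varphi^2/2}A(0)\big|\le C\big(|\varphi|+N|\varphi|^3\big)e^{-cN\varphi^2},
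\]
and therefore
\[
\int_{-\pi}^\pi e^{Ng}A\,d\varphi=A(0)\sqrt{\frac{2\pi}{N|g''(0)|}}+O(1/N).
\]
So the loop integral has exact order $e^{\Phi(S)}\sqrt{r/\nu}$. This dominates the $O(1)$ term in \eqref{e:loop}, because $\Phi(S)\ge\nu\theta_S\ge c\sqrt\nu$. The second claim follows.

Differentiation in $z$ multiplies the integrand in \eqref{e:contour} by $-S/\sin\theta$. This factor is at most $S/r\le C\nu$ in modulus, both on the loop and on $\Re\theta=-\pi/2$. Since $\int|e^{Ng}A|\,d\varphi\le CN^{-1/2}$, the third claim follows from the second.
\end{proof}

\subsubsection{The Least Favorable Perturbation}

\begin{lemma}\label{l:perturb}
Let $0<S\le T_*$. Put $T'=S$ if $S<T_*$, and $T'=\infty$ if $S=T_*$. Then there are a measure $\mu$ on $[\rho,\infty)$ with $\|\mu\|\le1$ and a number $\Delta\le1$ such that Relation \eqref{e:delta} holds and
\[
\Delta\ge\frac{c\,e^{-\Phi(S)}}{1+\log(T_*/S)} .
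\]
\end{lemma}

\begin{proof}
Let $A=\nu/S$ and $D=A-a\ge0$. On the strip $0<\Re\theta<\pi/2$ put
\[
v=\cos\theta,\qquad z=Av-\frac Dv,\qquad H=\nu\theta+SD\tan\theta,\qquad\omega=\frac v{(1+v)^2}.
\]
The map $\theta\mapsto v$ is one-to-one on the strip, and $\Re v>0$. The equation $z=1/2$ reads $Av^2-v/2-D=0$. It has exactly one root with positive real part. This root is simple, and by Relation \eqref{e:saddle} it is $\cos\theta_S$. By Relation \eqref{e:value}, $H(\theta_S)=\Phi(S)$. Also $\omega(\theta_S)\ge1/(8a)$.

For $0\le s<T'$ consider the form
\[
\Theta_s=e^{-sz-H}\,\frac{\omega\,dz}{z-1/2}=e^{-sz-H}\,\frac{(Av^2+D)\,dv}{(1+v)^2(Av^2-v/2-D)} .
\]
The rational factor is bounded near $v=0$ and is $O(|v|^{-2})$ at infinity. The exponential is bounded on the strip. Indeed,
\[
-sz-H=-sAv-\nu\theta-\frac{D(S-s)}v+DS\tan\Big(\frac\pi4-\frac\theta2\Big),
\]
where $\Re(1/v)>0$, the tangent has modulus at most $1$, and $D(S-s)\ge0$ because $D=0$ when $T'=\infty$. So, away from $\theta_S$, the coefficient of $d\theta$ in $\Theta_s$ is bounded by a multiple of $e^{-|\Im\theta|}$. It extends continuously to the boundary, except possibly at $\theta=\pi/2$. The residue theorem and dominated convergence give
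\begin{equation}\label{e:residue}
2\pi i\,\omega(\theta_S)\,e^{-\Phi(S)}e^{-s/2}+\int_{\Re\theta=0}\Theta_s=\int_{\Re\theta=\pi/2}\Theta_s .
\end{equation}

On the line $\Re\theta=0$, the variable $v$ covers $[1,\infty)$ twice, $z$ covers $[a,\infty)$ twice, and $|e^{-H}|=1$. Moreover $\omega\le1/v\le\min\{1,A/z\}$. With $\lambda=z-1/2$, the integral over this line is therefore $e^{-s/2}\int e^{-\lambda s}\mu_1(d\lambda)$. Here $\mu_1$ is a complex measure on $[\rho,\infty)$ that does not depend on $s$, and
\[
\|\mu_1\|\le2\int_a^\infty\frac{\min\{1,A/z\}}{z-1/2}\,dz\le\frac{2a}\rho\Big(1+\log\frac{T_*}S\Big).
\]

On the line $\theta=\pi/2+ix$, we have $z=-iy$ with $y=A\sinh x+D/\sinh x$ real. Also $|e^{-H}|=n^{-1/2}$ and $|\omega|\le1/2$. The line splits into at most four intervals on each of which $y$ is strictly monotone. The integral over each of them, as a function of $s$, is the Fourier transform of an integrable function of $y$ that is bounded by $n^{-1/2}|iy+1/2|^{-1}$. By Plancherel's theorem, the right side of \eqref{e:residue} has norm at most $Cn^{-1/2}$ in $L^2(ds)$.

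Divide Relation \eqref{e:residue} by $2\pi iC_1(1+\log(T_*/S))$, with $C_1$ a sufficiently large constant, and take real parts. The left side becomes $e^{-s/2}\delta(s)$, with $\Delta$ and $\mu$ as required.
\end{proof}

\subsubsection{Proofs of the Main Results}

\begin{proof}[{\bf Proof of Theorem \ref{t:main}}]
Let $\bar T=\min\{T,T_*\}$ and $h=h(T)$. Since $h/\bar T=(\bar TT_*)^{-1/2}\to0$, the number $S=\bar T-2h$ lies in $[\bar T/2,T_*]$. Hence $S\ge T_0/2$, $h(S)\asymp h$ and $S\asymp\nu h^2$. Also $S\le\tau_*\log n$ with $\tau_*<2/\pi$, and $h\ge1/\log n$. Apply Lemma \ref{l:upper} with the kernel \eqref{e:kappa}, and then Lemma \ref{l:kernel}:
\[
\|\widehat\xi(T)-\xi\|_2\le Ch^{-3/2}e^{-\Phi(S)}\Big(1+\frac{\sqrt\nu\,(\sqrt S+1/h)}S\Big)+\frac C{\sqrt n}\le Ch^{-7/2}e^{-\Phi(S)} .
\]
In the last step we used $\sqrt{\nu/S}\le C/h$ and $e^{-\Phi}\ge n^{-1/2}$. By Relation \eqref{e:lip}, $\Phi(T)=\Phi(\bar T)\le\Phi(S)+C$. This proves (i). The estimator uses $\widehat q(s)$ only for $s\le S+2h\le T$, so the upper bound in (ii) follows.

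For the lower bound, apply Lemma \ref{l:perturb} with $S_1=\min\{T+h,T_*\}$ in place of $S$. We check the condition on $T'$ in Lemma \ref{l:lower}. If $S_1=T_*$, then $T'=\infty$ and it holds trivially. Otherwise $T'=T+h$. Since $i(T)=k_0+1$, Relation \eqref{e:W} gives
\[
\PP(E_{(n-k_0,n)}>\log t_0+T')=\PP(W(T)>h)\le Cn^{\tau_*-1}h^{-2}\le1/4 .
\]
In both cases $R_n(k_0)\ge ce^{-\Phi(S_1)}/(1+\log(T_*/S_1))$. Now $\bar T\le S_1\le\bar T+h$. Hence $\Phi(S_1)\le\Phi(T)+C$ by Relation \eqref{e:lip}, and $1+\log(T_*/S_1)\le1+2\log(1/h)\le2/h$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{p:quantile}}]
Let $\epsilon_n=h^{-4}e^{-\Phi(T)}$. With $Z_1$ as in the proof of Lemma \ref{l:upper},
\[
\widehat b-b=\frac1{G(1/2)}\Big(\Re\int e^{-h\lambda}G(\lambda+\tfrac12)\,\mu(d\lambda)+Z_1\Big)-\big(\widehat\xi(T)-\xi\big)\Big(h-\frac{G'(1/2)}{G(1/2)}\Big).
\]
The first term is $O_\PP(\epsilon_n)$, by Relation \eqref{e:Z} and the computation in the previous proof. The second is $O_\PP(\epsilon_n\log n)$, by Relation \eqref{e:upper} and Lemma \ref{l:kernel}. For $t>t_0$,
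\[
|\log\widehat Q(t)-\log Q(t)|\le|\widehat b-b|+|\widehat\xi(T)-\xi|\log(t/t_0)+B(t/t_0)^{-\rho}.
\]
Since $\Phi(T)\ge\Phi(T_0)\ge c\sqrt{\log n}$ and $h^{-4}\le C\log^2n$, we have $\epsilon_n\log n\to0$. The claim follows.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{p:examples}}]
After a change of scale, which only reweights $\eta$, we may assume $C_0=1$. For $x=(te^{g})^\xi$ large, the equation $1-F(x)=1/t$ becomes
\begin{equation}\label{e:fixed}
g=\log\Big(1+\int t^{-\lambda}e^{-\lambda g}\,\eta(d\lambda)\Big).
\end{equation}
Consider the functions $t\mapsto\int_{[0,\infty)}(t/t_0)^{-\lambda}\mu(d\lambda)$, $t\ge t_0$, with $\mu$ a finite signed measure. With the norm $\|\mu\|$ they form a Banach algebra, since products correspond to convolutions. Those with $\mu$ carried by $[\rho,\infty)$ form a closed ideal $\mathcal I$.

For $\lambda\ge\rho$ and $g$ in the unit ball of $\mathcal I$, the function $t^{-\lambda}e^{-\lambda g(t)}$ belongs to $\mathcal I$ and has norm at most $(e/t_0)^\lambda$. It is Lipschitz in $g$ with constant $\lambda(e/t_0)^\lambda$. By dominated convergence,
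\[
\varepsilon:=\int(1+\lambda)(e/t_0)^\lambda\,|\eta|(d\lambda)\to0\qquad\text{as }t_0\to\infty .
\]
For $\varepsilon<1/2$, the power series of the logarithm shows that the right side of \eqref{e:fixed} maps the unit ball of $\mathcal I$ into the ball of radius $2\varepsilon$, with Lipschitz constant $2\varepsilon$. Let $g$ be its fixed point. For large $x$ the function $1-F$ is analytic and nonconstant, hence strictly decreasing. Therefore $\log Q(t)=\xi\log t+\xi g(t)$ for $t\ge t_0$, and $\|\xi g\|\le2\xi\varepsilon\le B$ when $t_0$ is large.
\end{proof}

\subsection{Proofs for Section \ref{s:general}}\label{s:proofs3}

We use the following form of H\"ormander's theorem \cite[Theorem 4.4.2]{hormander}. If $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$, then the equation $\bar\partial v=g$ has a solution with
\begin{equation}\label{e:hormander}
\int_{\mathbb C}|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\phi}.
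\end{equation}
The way we obtain an entire function from it is the standard construction of H\"ormander and Bombieri.

\begin{proof}[{\bf Proof of Theorem \ref{t:general}}]
Write $\gamma=\gamma(\Lambda,\tau)$, and note that $T/\log n\to\tau$. Fix $\varepsilon\in(0,1/4)$.

\medskip\noindent\emph{Lower bound.} Let $T'=T+C_1$. By Relation \eqref{e:W}, $\EE W(T)^2\le C$, so the condition on $T'$ in Lemma \ref{l:lower} holds for a large constant $C_1$. In the real space $L^2[0,T']$, let $\mathcal K$ be the set of functions
\[
e^{-s/2}\,\Re\int_\Lambda e^{-\lambda s}\mu(d\lambda)+g(s),\qquad\|\mu\|\le1,\quad\|g\|_{L^2}\le n^{-1/2}.
\]
It is convex and has nonempty interior. By Lemma \ref{l:lower}, it suffices to show that $\Delta e^{-s/2}\in\mathcal K$ for $\Delta=n^{-\gamma-\varepsilon}$.

Suppose not. The Hahn--Banach theorem gives a nonzero $\kappa\in L^2[0,T']$, with Laplace transform $G$, such that
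\[
\Delta\,G(\tfrac12)\ge\sup_{f\in\mathcal K}\int_0^{T'}\kappa f=\sup_{\lambda\in\Lambda}|G(\lambda+\tfrac12)|+n^{-1/2}\|\kappa\|_{L^2} .
\]
Normalize $\kappa$ so that the right side equals $1$. Then $|G(z)|\le\sqrt{nT'}\,e^{T'(-\Re z)_+}$ on $\mathbb C$. Hence
\[
u(\lambda)=\frac{\log|G(\lambda+1/2)|}{(1+\varepsilon)\log n}
\]
is admissible for large $n$. It follows that $1\le\Delta G(1/2)\le n^{-\gamma-\varepsilon+(1+\varepsilon)\gamma}\le n^{-\varepsilon/2}$, a contradiction.

\medskip\noindent\emph{Upper bound.} Let $u$ be admissible. Replacing it by $\max\{u,0\}$, we may assume $u\ge0$. Constants below may depend on $u$, $\tau$ and $\varepsilon$, but not on $n$. Put
\[
U(z)=u(z-\tfrac12),\qquad\Lambda'=\Lambda+\tfrac12,\qquad\alpha=\varepsilon\tau,\qquad R=2e/\alpha,\qquad N=(1-2\varepsilon)\log n .
\]
By upper semicontinuity, there is $r\in(0,\varepsilon]$ such that $U\le\varepsilon$ within distance $2r$ of the compact set $\Lambda'\cap\{|z|\le R\}$. Let $U_r$ be the convolution of $U$ with a smooth radial probability density supported in $|z|\le r$. It is smooth and subharmonic, and $U(z)\le U_r(z)\le\sup_{|z'-z|\le r}U(z')$.

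Let $\chi$ be a smooth function that equals $1$ near $1/2$ and is supported in a disc on which $U_r\ge u(0)-\varepsilon$. Solve $\bar\partial v=\bar\partial\chi/(z-1/2)$ with the estimate \eqref{e:hormander} for $\phi=2NU_r$. The function
\[
G_0=e^{N(u(0)-\varepsilon)}\big\{\chi-(z-\tfrac12)v\big\}
\]
is entire. Since $v$ is holomorphic near $1/2$, we have $G_0(1/2)=e^{N(u(0)-\varepsilon)}$. Moreover $\int|G_0|^2e^{-2NU_r}(1+|z|^2)^{-3}\le C$. The mean value inequality on discs of radius $r$ gives
\begin{equation}\label{e:G0}
|G_0(z)|\le C(1+|z|)^3\exp\Big\{N\sup_{|z'-z|\le2r}U(z')\Big\}.
\end{equation}

Now let $\ell=\lceil\log n\rceil+5$ and
\[
G(z)=G_0(z)\Big(\frac{1-e^{-\alpha z}}{\alpha z}\Big)^\ell,\qquad S=\tau N+\alpha\ell=(1-\varepsilon)\tau\log n+O(1).
\]
The fraction has modulus at most $e^{\alpha(-\Re z)_+}\min\{1,2/(\alpha|z|)\}$, and at $z=1/2$ it is at least $e^{-\alpha/2}$. Relations \eqref{e:obstacle} and \eqref{e:G0} therefore give
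\[
|G(z)|\le\frac{Cn^{1/2+2\varepsilon}e^{S(-\Re z)_+}}{(1+|z|)^2}\quad\text{on }\mathbb C,\qquad\sup_{\Lambda'}|G|\le Cn^\varepsilon,\qquad G(\tfrac12)\ge cn^{u(0)-3\varepsilon}.
\]
For the second bound, the choice of $r$ covers $|z|\le R$. For $|z|>R$, $\lceil\log n\rceil$ of the $\ell$ factors contribute an extra factor at most $1/n$ to the first bound.

By the first bound and the Paley--Wiener theorem, $G$ is the Laplace transform of a function $\kappa$ supported in $[0,S]$, and Fourier inversion gives $\|\kappa\|_\infty\le Cn^{1/2+2\varepsilon}$. Replacing $\kappa$ by its real part replaces $G(z)$ by $(G(z)+\overline{G(\bar z)})/2$. This preserves all three bounds, because $G(1/2)$ is real and $\Lambda$ is symmetric.

For large $n$ we have $S+2\le T$ and $S\le(1-\varepsilon/2)\log n$. So the estimator of Lemma \ref{l:upper} with $h=1$ does not use the top $k_0$ order statistics, and
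\[
R_n(k_0;\Lambda)\le Cn^{-u(0)+5\varepsilon}\log n .
\]
Since $u$ and $\varepsilon$ were arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bdgm} J. Beirlant, G. Dierckx, Y. Goegebeur and G. Matthys. Tail index estimation and an exponential regression model. \emph{Extremes} 2 (1999), 177--200.

\bibitem{bks17} S. Bhattacharya, M. Kallitsis and S. Stoev. Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088, 2017.

\bibitem{bks} S. Bhattacharya, M. Kallitsis and S. Stoev. Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. arXiv:1808.07704, 2018.

\bibitem{bs} V. Brazauskas and R. Serfling. Robust estimation of tail parameters for two-parameter Pareto and exponential models via generalized quantile statistics. \emph{Extremes} 3 (2000), 231--249.

\bibitem{bg} H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

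\bibitem{cdm} S. Cs\"org\H{o}, P. Deheuvels and D. Mason. Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13 (1985), 1050--1077.

\bibitem{dl} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19 (1991), 668--701.

\bibitem{drees} H. Drees. Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29 (2001), 266--294.

\bibitem{fh} A. Feuerverger and P. Hall. Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.} 27 (1999), 760--781.

\bibitem{gn} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6 (1997), 135--170.

\bibitem{hw} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.

\bibitem{hill} B. M. Hill. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3 (1975), 1163--1174.

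\bibitem{hormander} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland, 1990.

\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{pw} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{stein} E. M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{zhou} Z. Zhou. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077, 2026.

\bibitem{zds} J. Zou, R. A. Davis and G. Samorodnitsky. Extreme value analysis without the largest values: what can be done? arXiv:1712.07381, 2017.

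\end{thebibliography}

\end{document}
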